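# The Large-Sample Limit of Tessellated Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tessellated Kernel Learning selects a kernel by optimizing a positive semidefinite matrix of fixed trace. The kernel is known to be universal when this matrix is positive definite, but the Frank–Wolfe algorithm used to compute it moves toward matrices of rank one. In this paper, we ask which kernel is actually learned as the number of samples, $m$, grows. We treat noisy regression and noisy classification, with any number of features, $n$, and any degree. For a fixed penalty $C$, with probability tending to one, the optimal matrix is unique, has rank exactly one, and defines a universal kernel. Moreover, Frank–Wolfe converges to it linearly, at a rate independent of $m$. We also identify the limit. In classification, it is determined by an explicit measure on the decision boundary. In regression, it is given in closed form by the moments of the square root of the input density, and does not depend on the function being learned. This remains true for decreasing penalties $C\gg m^{-1/3}(\log m)^{-2(n-1)/3}$, and that threshold is sharp. Finally, a six-point example shows that rank one can fail on small data sets.

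**Keywords:** kernel learning, tessellated kernels, universal kernels, Frank–Wolfe algorithm, spectral asymptotics

## 1. Introduction

The accuracy of a Support Vector Machine (SVM) depends on its kernel, and kernel learning makes the choice of kernel part of the training problem (Lanckriet et al., 2004). The usual motivation is that each source of data has a kernel best suited to it, which a rich family will contain and the optimization will find. To test this motivation, one needs to know what the learned kernel converges to.

The Tessellated Kernels of Colbert and Peet (2020) are a natural family for such a test. They depend linearly on a positive semidefinite matrix $P$, are pointwise dense as the degree grows, and are universal when $P\succ0$. Talitckii, Colbert and Peet (2024) extended the method to regression and replaced semidefinite programming by a Frank–Wolfe (FW) algorithm. They give an error of $O(1/t)$ after $t$ iterations, and $O(1/t^2)$ for an accelerated variant. They also state, in their Appendix C, that the optimal matrix always has rank one. However, the universality theorem does not cover singular matrices, and some matrices of rank one give polynomial kernels. It is therefore unclear whether the learned kernel is universal, or what it records about the data.

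Existing limit theorems concern other regimes. Bach (2008) gives conditions under which multiple kernel learning recovers the kernels present in the target. Chen et al. (2023) show that a learned linear transformation of the inputs inherits the exact rank of the population solution when the ridge parameter is fixed. With a fixed SVM penalty, by contrast, the ridge parameter has order $1/m$, and the kernel is selected by a lower-order term in the optimal value. Convergence rates in the relevant function spaces are available (Kalogridis, 2026), but rates cannot distinguish kernels with equivalent norms. The sharp expansions of Spokoiny (2017) require the squared effective dimension to be small compared with $m$, which fails here at fixed penalty.

The main goal of this paper is to compute that lower-order term and deduce the learned kernel from it. After formulating the problem, we show that rank one is not automatic (Section 3). We then attach to each matrix a polynomial, $\sigma_P$, which measures the local roughness of its kernel. When $\sigma_P>0$, even a matrix of rank one defines a universal kernel and lies in the *interior* of the set of matrices which define positive kernels (Section 4). In Section 5 we show that the rescaled objective converges on an open set of such matrices to an integral of a power of $\sigma_P$. The negative gradient of this integral has positive entries. Perron's theorem then yields an eigenvalue gap, and hence uniqueness, exact rank one and linear convergence. The limits are given in Theorems 9 and 12, and the sharp threshold in Theorem 10.

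Several ingredients come from earlier work. Garber (2019) showed that smoothness and an eigenvalue gap imply a rank-one solution and linear convergence of FW. We use his descent argument, and our contribution is to prove these hypotheses uniformly in $m$. Our eigenvalue count is a weighted version of the tensor product asymptotics of Karol', Nazarov and Nikitin (2008). The tendency of under-penalized criteria to select the largest effective dimension is familiar from Arlot and Bach (2009). The analysis of classification follows the pattern of sharp interface limits (Modica, 1987).

## 2. Notation

We write $\mathbb S^{q}$ for the symmetric $q\times q$ matrices. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors, Frobenius for matrices and $L_2$ for functions. For fixed $\delta>0$, let
$$X=[0,1]^n,\qquad \Omega=[0,1+\delta]^n,\qquad Y=[-\delta,1+\delta]^n .$$
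Functions on $\Omega$ are extended by zero to $Y$. The indicator of the nonnegative orthant is $\mathbf I$, and $\partial^{\mathbf 1}=\partial_1\cdots\partial_n$. The mixed Sobolev space $\mathcal H=H^1[0,1]^{\otimes n}$ embeds continuously in $C^{1/2}(X)$.

The letter $\mu$ denotes a finite signed measure on $X$, $[x]$ is the unit mass at $x$, and $k[\mu]=\iint k\,d\mu\,d\mu$. Sample and population averages are $\mathbb P_m$ and $\mathbb P$. Constants implied by $\lesssim$ do not depend on $m$ or on the function or measure being estimated. Finally, $\phi(t)=t(\log t)^{n-1}$.

## 3. Tessellated Kernels and Kernel Learning

Fix a degree $d$, and let $Z(z,x)$ be the vector of monomials in $(z,x)$ of degree at most $d$. For $Q\in\mathbb S^{n_P}$, where $n_P$ is twice the length of $Z$, define
$$N(z,x)=\begin{bmatrix}Z(z,x)\,\mathbf I(z-x)\\ Z(z,x)\,(\mathbf I(z-x)-1)\end{bmatrix},\qquad k_Q(x,y)=\int_Y N(z,x)^TQN(z,y)\,dz. \tag{1}$$
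We have reversed the sign of the second block used by Talitckii et al. (2024). This conjugates $Q$ by $\operatorname{diag}(I,-I)$ and does not affect the learned kernel. We also define
$$g_\mu(z)=\int\mathbf I(z-x)\,d\mu(x),\qquad u_\mu(z)=\int N(z,x)\,d\mu(x),\qquad D(\mu)=\int_Yu_\mu u_\mu^T\,dz,$$
so that $k_Q[\mu]=\langle D(\mu),Q\rangle$.

### 3.1 The Optimization Problem

Given data $(x_i,y_i)_{i=1}^m$ and a penalty $C>0$, the kernel learning problem is to minimize the convex function
$$J_m(Q)=\max_{\alpha\in\mathcal Y}\ \kappa(\alpha)-\tfrac12k_Q[\mu_\alpha],\qquad \mu_\alpha=\sum\nolimits_i\alpha_i[x_i], \tag{2}$$
over $\mathcal X=\{P\succeq0:\operatorname{trace}P=n_P\}$. The set $\mathcal Y$ always imposes $\sum_i\alpha_i=0$. The remaining ingredients are as follows.

- For classification, $0\le y_i\alpha_i\le C$, $\kappa(\alpha)=\sum_i y_i\alpha_i$, and the loss is $l(y,t)=(1-yt)_+$.
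- For regression, $|\alpha_i|\le C$, $\kappa(\alpha)=\sum_i(y_i\alpha_i-\epsilon|\alpha_i|)$, and $l(y,t)=(|y-t|-\epsilon)_+$, where $\epsilon\ge0$.

When $k_Q$ is a positive kernel, let $\|\cdot\|_Q$ be the norm of its Reproducing Kernel Hilbert Space (RKHS). SVM duality gives
$$J_m(Q)=\min_{f,b}\ \tfrac12\|f\|_Q^2+C\sum\nolimits_i l(y_i,f(x_i)+b). \tag{3}$$

For $P\in\mathcal X$, let $D_P=D(\mu_\alpha)$, where $\alpha$ solves (2). Let $S(P)=n_Pvv^T$, where $v$ is a leading unit eigenvector of $D_P$. The FW algorithm starts at $P_0=I$ and takes $P_{t+1}$ to minimize $J_m$ on the segment from $P_t$ to $S(P_t)$. Since $-D_P/2$ is a subgradient of $J_m$, the duality gap satisfies
$$\operatorname{gap}(P):=\tfrac12\langle D_P,S(P)-P\rangle\ \ge\ J_m(P)-\min\nolimits_{\mathcal X}J_m .$$

We will use the following inequality (Garber, 2019, Lemma 4). If the two largest eigenvalues of $D\in\mathbb S^{n_P}$ differ by $\Delta$, $v$ is a leading unit eigenvector and $S=n_Pvv^T$, then
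$$\langle D,S-P\rangle\ \ge\ \Delta(n_P-v^TPv)\ \ge\ \frac{\Delta}{2n_P}\|S-P\|^2\qquad\text{for all }P\in\mathcal X. \tag{4}$$

### 3.2 Models for the Data

In both models the samples are independent and identically distributed, and $x_i$ has a continuous, strictly positive density $\rho$ on $X$. The penalty is deterministic, with $C=m^{a+o(1)}$. A fixed penalty corresponds to $a=0$.

**Definition 1.** In the **regression model**, $y_i=f_0(x_i)+\xi_i$ with $f_0\in\mathcal H$, and $-1<a<1$. The noise $\xi_i$ is independent of $x_i$ and has a symmetric density which is continuous and positive at $\epsilon$. We write $H$ for twice the value of this density at $\epsilon$, and $q=\Pr(|\xi_i|>\epsilon)>0$.

**Definition 2.** In the **classification model**, $f_0=1$ on a bounded open subset of $\mathbb R^n$ with $C^\infty$ boundary $\Gamma$, and $f_0=-1$ elsewhere. The label $y_i$ is $f_0(x_i)$, flipped independently with probability $\eta\in(0,\frac12)$, and $-1<a<\frac13$. Let $d\Gamma$ be surface measure, $\nu$ the inward unit normal, and $\varpi=\nu_1\cdots\nu_n$. We assume that $\Gamma\cap\partial X$ has surface measure zero and that $\varpi$ is nonzero somewhere on $\Gamma\cap\operatorname{int}X$.

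### 3.3 The Optimal Matrix Need Not Have Rank One

Every FW vertex $S(P)$ has rank one, but the optimum need not.

**Proposition 3.** *Let $n=2$ and $d=1$. For all sufficiently small $\delta$, there is a regression data set of six points for which, whenever $C\ge\delta^{-2}$ and $\epsilon\le\delta^2$, no minimizer of $J_m$ on $\mathcal X$ has rank one.*

**Proof.** The inputs are the six points which support
$$\mu_1=[(0,1)]-[(1,0)],\qquad \mu_2=\frac{[(0,0)]-[(\delta,0)]-[(0,\delta)]+[(\delta,\delta)]}{\delta},\qquad \mu_3=[(0,0)]-[(1,0)].$$
Order $Z$ as $(1,z_1,z_2,x_1,x_2)$. Define the orthonormal vectors
$$e_1=(0,\dots,0,1,-1)^T/\sqrt2,\qquad e_2=(1,0,0,0,0,1,0,0,0,0)^T/\sqrt2 .$$
Let $g_1$ be the indicator of $X$, and let $g_2$ be $\delta^{-1}$ times the indicator of $[0,\delta)^2$. These functions have unit norm and inner product $\delta$. Direct substitution shows that $u_{\mu_3}$ is uniformly bounded and that, up to $o(1)$ in $L_2(Y)$ as $\delta\to0$,
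$$u_{\mu_1}=\sqrt2\,e_1g_1,\qquad u_{\mu_2}=\sqrt2\,e_2g_2,\qquad e_2^Tu_{\mu_3}=\sqrt2\,g_1 .$$

Put $\Lambda=e_1g_1+e_2g_2$ and $y_i=\int_Y\Lambda(z)^TN(z,x_i)\,dz$. Using $P=\frac{n_P}2(e_1e_1^T+e_2e_2^T)$ in (3) shows that $\min_{\mathcal X}J_m\le2/n_P$.

Suppose that, along a sequence $\delta\to0$, some $n_Pvv^T$ with $\|v\|=1$ is optimal. Its predictor has the form $b+\int_Yh(z)v^TN(z,\cdot)\,dz$ with $\|h\|\le2$, and its residuals are at most $2\delta^2$. Hence
$$\langle hv-\Lambda,u_{\mu_j}\rangle\to0\qquad (j=1,2,3).$$
Pass to a subsequence on which $v^Te_j\to v_j$ and $\langle h,g_j\rangle\to h_j$ for $j=1,2$. Then
$$v_1h_1=v_2h_2=1,\qquad v_1^2+v_2^2\le1,\qquad h_1^2+h_2^2\le4 .$$
Equality must hold in the Cauchy–Schwarz inequality, so $v_j^2=\frac12$ and $h_j=2v_j$. Consequently $v=v_1e_1+v_2e_2+o(1)$ and $h=h_1g_1+h_2g_2+o(1)$, which gives
$$hv-\Lambda=\pm(e_2g_1+e_1g_2)+o(1).$$
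Since $\int|g_2|=\delta$, the inner product of this function with $u_{\mu_3}$ tends to $\pm\sqrt2$. This is a contradiction. ∎

## 4. A Framework for Universality of Singular Matrices

In this section, we isolate the part of a Tessellated Kernel which governs its behaviour at small scales. The jump of $N(\cdot,x)$ at the corner $z=x$, and the **roughness** of $Q$, are
$$w(x)=\begin{bmatrix}Z(x,x)\\ Z(x,x)\end{bmatrix},\qquad \sigma_Q(x)=w(x)^TQw(x).$$
Let $V_j$ be the operator on $L_2(\Omega)$ which integrates the $j$th variable from $0$ to $z_j$, and let $V^\gamma=\prod_jV_j^{\gamma_j}$. If $f$ is smooth on $\Omega$ and vanishes near the faces $z_j=1+\delta$, Fubini's theorem gives
$$\int f\,d\mu=(-1)^n\int_\Omega(\partial^{\mathbf 1}f)\,g_\mu\,dz. \tag{5}$$

**Lemma 4.** *There are vector polynomials $w_\gamma$, and a bounded operator $T_0$ from $L_2(\Omega)$ to the vector polynomials on $Y$ of degree at most $d$, such that*
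$$u_\mu=wg_\mu+Tg_\mu,\qquad T=T_0+\sum\nolimits_{0<|\gamma|\le d}w_\gamma V^\gamma. \tag{6}$$
*In particular, $|k_Q[\mu]|\lesssim\|Q\|\,\|g_\mu\|^2$. Moreover, for each $Q$ and $\theta>0$ there is $c_\theta$ such that*
$$\Big|k_Q[\mu]-\int_\Omega\sigma_Qg_\mu^2\Big|\le\theta\|g_\mu\|^2+c_\theta\sum\nolimits_j\|V_jg_\mu\|^2\qquad\text{for all }\mu. \tag{7}$$

**Proof.** Write $N=[Z;Z]\,\mathbf I(z-x)-[0;Z]$. Expand the first term in powers of $z-x$, and use
$$V^\gamma g_\mu(z)=\int\frac{(z-x)^\gamma}{\gamma!}\,\mathbf I(z-x)\,d\mu(x).$$
This gives $wg_\mu$ and the sum in (6).

The second term contributes a polynomial in $z$ whose coefficients are moments of $\mu$. Multiply each monomial by a cutoff equal to one on $X$ and apply (5). Each moment then has the form $\langle g_\mu,\chi\rangle=-\langle V_1g_\mu,\partial_1\chi\rangle$, with $\chi$ smooth and zero near the faces $z_j=1+\delta$. This defines $T_0$ and shows that $\|Tg\|^2\lesssim\sum_j\|V_jg\|^2$. Expanding $\int u_\mu^TQu_\mu$ and applying Young's inequality gives (7). ∎

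**Definition 5.** A matrix $Q\in\mathbb S^{n_P}$ is **coercive** if $\sigma_Q>0$ on $\Omega$ and there is $c>0$ with $k_Q[\mu]\ge c\|g_\mu\|^2$ for all $\mu$. The set of coercive matrices is denoted $\mathcal U$.

By Lemma 4, $\mathcal U$ is open and convex, and $c$ may be chosen uniformly on its compact subsets.

**Theorem 6.** *If $P\succeq0$ and $\sigma_P>0$ on $\Omega$, then $P\in\mathcal U$. For every $Q\in\mathcal U$, the kernel $k_Q$ is universal, and its RKHS is $\mathcal H$ with an equivalent norm.*

**Proof.** Write $g=g_\mu$. On $Y\setminus\Omega$, which has nonempty interior, $u_\mu$ equals the polynomial $T_0g$. Equivalence of norms on polynomials of bounded degree gives $\|P^{1/2}T_0g\|_{L_2(Y)}^2\lesssim k_P[\mu]$. Therefore
$$\Big\|P^{1/2}wg+\sum\nolimits_{\gamma\ne0}P^{1/2}w_\gamma V^\gamma g\Big\|^2\lesssim k_P[\mu].$$
In the equivalent norm $\|e^{-t(z_1+\dots+z_n)}g\|$, each $V_j$ has operator norm at most $1/t$. The vector $P^{1/2}w(z)$ has length $\sqrt{\sigma_P(z)}$, which is bounded below. For a large fixed $t$, the sum is thus at most half as large as the first term. Hence $\|g\|^2\lesssim k_P[\mu]$.

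For $Q\in\mathcal U$, the form $k_Q[\mu]$ is bounded above and below by multiples of $\|g_\mu\|^2$. The latter is the form of the kernel $\prod_j(1+\delta-\max\{x_j,y_j\})$. The two kernels therefore have the same RKHS, with equivalent norms (Aronszajn, 1950). Each factor has RKHS $H^1[0,1]$, with squared norm $f(1)^2/\delta+\int_0^1f'^2$, so the product has RKHS $\mathcal H$. Finally, $k_Q$ is continuous and $\mathcal H$ contains all polynomials. ∎

For $Q\in\mathcal U\cup\mathcal X$, define
$$|f|_Q^2=\sup_{\mu(X)=0}\Big(2\int f\,d\mu-k_Q[\mu]\Big). \tag{8}$$
If $Q\in\mathcal U$, the functions $\int k_Q(\cdot,y)\,d\mu(y)$ with $\mu(X)=0$ are dense in the orthogonal complement of the constants. Thus $|f|_Q=\min_b\|f-b\|_Q$, and we may absorb the offset in (3) by replacing $\|f\|_Q$ with $|f|_Q$.

## 5. The Learned Kernel in Regression and Classification Problems

We first show that a limit of the objective which is an integral of a power of $\sigma_Q$ controls both the optimum and the algorithm. We then give this limit for each model.

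Let $\mathcal W$ be the convex hull of $w(X)$, and put $S_u=n_Puu^T/\|u\|^2$ for $u\in\mathcal W$. In both models, let $b_m=C\sum_il(y_i,f_0(x_i))$, which does not depend on $Q$.

### 5.1 Rank One, Universality and Linear Convergence

**Theorem 7.** *Let $p\le1$ be nonzero, and let $\omega$ be a finite positive measure on $X$ with $\omega(\operatorname{int}X)>0$. Suppose there are numbers $s_m>0$ such that, for every $Q\in\mathcal U$,*
$$\frac{J_m(Q)-b_m}{s_m}\ \longrightarrow\ \mathcal F(Q):=-\frac1p\int\sigma_Q^{p/2}\,d\omega\qquad\text{in probability.} \tag{9}$$
*Then there is a unique $u\in\mathcal W$ satisfying*
$$u=\frac{\int(u^Tw)^{p-1}\,w\,d\omega}{\int(u^Tw)^{p-1}\,d\omega}, \tag{10}$$
*and the following hold.*

*(a) With probability tending to one, $J_m$ has a unique minimizer $\hat P_m$ on $\mathcal X$. This matrix has rank one, and its kernel is universal with RKHS $\mathcal H$.*

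*(b) $\hat P_m\to S_u$ in probability.*

*(c) There is $\gamma\in(0,1]$, independent of $m$, such that with probability tending to one the FW iterates satisfy*
$$\operatorname{gap}(P_t)\le\frac2\gamma\Big(1-\frac\gamma2\Big)^t\operatorname{gap}(P_0)\qquad\text{for all }t\ge0 .$$

**Proof.** Let $\mathcal X_0=\{P\in\mathcal X:\sigma_P\ge1\text{ on }\Omega\}$. This compact convex set contains $I$, and it lies in $\mathcal U$ by Theorem 6. Every $u\in\mathcal W$ has entries in $[0,1]$, and its two entries for the constant monomial equal one. Hence $\|u\|^2\le n_P$ and $u^Tw\ge2$ on $\Omega$, so that $\sigma_{S_u}\ge4$ on $\Omega$.

*Step 1: an eigenvalue gap.* The function $\mathcal F$ is smooth and convex on $\mathcal U$, and
$$M(P):=-2\nabla\mathcal F(P)=\int\sigma_P^{p/2-1}ww^T\,d\omega$$
has strictly positive entries. By Perron's theorem, its largest eigenvalue is simple and has a positive eigenvector $v$. The eigenvalue equation expresses $v$ as an integral of $w$ against a positive measure, so $v$ is a multiple of an element of $\mathcal W$. By compactness, the two largest eigenvalues differ by at least some $2\Delta>0$ for all $P\in\mathcal X_0$.

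Random convex functions which converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets (Pollard, 1991). For $P\in\mathcal X_0$, $\|E\|=1$ and small fixed $\theta>0$, we therefore have, uniformly,
$$-\frac{\langle D_P,E\rangle}{2s_m}\le\frac{J_m(P+\theta E)-J_m(P)}{\theta s_m}=-\frac{\langle M(P),E\rangle}2+O(\theta)+o_P(1).$$
Thus $D_P/s_m\to M(P)$ in probability, uniformly on $\mathcal X_0$. With probability tending to one, every $P\in\mathcal X_0$ then has three properties: $\|D_P\|\lesssim s_m$, the eigenvalue gap of $D_P$ is at least $\Delta s_m$, and $S(P)\in\mathcal X_0$. The last holds because $S(P)$ is close to some $S_u$. We work on this event.

*Step 2: smoothness.* Let $P$ and $P+E$ belong to $\mathcal X_0$, with optimal measures $\mu$ and $\mu'$ in (2). Coercivity gives $\|g_\mu\|^2\lesssim\langle D_P,P\rangle\lesssim s_m$, and likewise for $\mu'$. Concavity of $\kappa$ and optimality of $\mu$ give
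$$J_m(P+E)\le J_m(P)-\tfrac12k_P[\mu'-\mu]-\tfrac12k_E[\mu'].$$
Here $k_P[\mu'-\mu]\gtrsim\|g_{\mu'}-g_\mu\|^2$, while (6) gives
$$|k_E[\mu']-k_E[\mu]|\lesssim\sqrt{s_m}\,\|E\|\,\|g_{\mu'}-g_\mu\| .$$
Completing the square, we obtain a constant $L$ independent of $m$ with
$$J_m(P+E)\le J_m(P)-\tfrac12\langle D_P,E\rangle+Ls_m\|E\|^2 .$$

*Step 3: descent.* By (4), $\operatorname{gap}(P)\ge\Delta s_m\|S(P)-P\|^2/(4n_P)$. With $\gamma=\min\{1,\Delta/(8n_PL)\}$, it follows that
$$J_m\big(P+\gamma(S(P)-P)\big)\le J_m(P)-\tfrac\gamma2\operatorname{gap}(P)\qquad\text{for all }P\in\mathcal X_0. \tag{11}$$
A minimizer $\hat P_m$ of $J_m$ on $\mathcal X_0$ must therefore have zero gap, so $\hat P_m=S(\hat P_m)$ has rank one. For any other $P\in\mathcal X$, (4) gives
$$J_m(P)\ge J_m(\hat P_m)+\tfrac12\langle D_{\hat P_m},\hat P_m-P\rangle>J_m(\hat P_m).$$
Together with Theorem 6, this proves (a).

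The FW iterates remain in $\mathcal X_0$. By (11), their errors $r_t=J_m(P_t)-J_m(\hat P_m)$ satisfy $r_t\le\operatorname{gap}(P_t)\le2r_t/\gamma$ and $r_{t+1}\le(1-\gamma/2)r_t$. This proves (c).

*Step 4: the limit.* The right side of (10) is a continuous map of $\mathcal W$ into itself, so it has a fixed point $u$ by Brouwer's theorem. Any such $u$ is a nonnegative eigenvector of $M(S_u)$, and hence is its Perron vector. By convexity and (4), $S_u$ is the unique minimizer of $\mathcal F$ on $\mathcal X_0$. This proves uniqueness of $u$, and uniform convergence on $\mathcal X_0$ gives (b). ∎

### 5.2 In Regression, the Limit is Independent of the Target

Define
$$\Phi(Q)=\int_X\sqrt{\sigma_Q\,\rho}\;dx,\qquad \tau_m=\frac{q\,C\,\phi\big(\sqrt{HCm}\big)}{4H\pi^{n-1}(n-1)!}\ \asymp\ C^{3/2}m^{1/2}(\log m)^{n-1}.$$

**Proposition 8.** *In the regression model, for every $Q\in\mathcal U$,*
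$$J_m(Q)-b_m=\tfrac12|f_0|_Q^2-\tau_m\Phi(Q)+o_P(1+\tau_m).$$

The first term is the cost of representing the target, and the second is the gain from fitting the noise. The proof is given in Appendix B.

**Theorem 9.** *In the regression model, suppose that $Cm^{1/3}(\log m)^{2(n-1)/3}\to\infty$, as holds for fixed $C$. Then conclusions (a)–(c) of Theorem 7 hold, and*
$$\hat P_m\ \longrightarrow\ \frac{n_P}{2\|\bar Z\|^2}\begin{bmatrix}\bar Z\\ \bar Z\end{bmatrix}\begin{bmatrix}\bar Z\\ \bar Z\end{bmatrix}^T,\qquad \bar Z=\int_XZ(x,x)\sqrt{\rho(x)}\,dx .$$
*This matrix does not depend on $f_0$, the law of the noise, $C$, $\epsilon$ or $\delta$.*

**Proof.** The hypothesis says that $\tau_m\to\infty$. Proposition 8 gives (9) with $s_m=\tau_m$, $p=1$ and $d\omega=\sqrt\rho\,dx$. For $p=1$, the right side of (10) does not involve $u$. ∎

For example, take uniform inputs and $d=1$. Whatever the target, the limiting kernel is a multiple of $\int_Y\Theta(z,x)\Theta(z,y)\,dz$, where
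$$\Theta(z,x)=\Big(1+\tfrac12\sum\nolimits_j(z_j+x_j)\Big)\big(2\mathbf I(z-x)-1\big).$$

**Note:** By Lemma 13, $\Phi(Q)$ is proportional to the leading coefficient of the effective dimension of $k_Q$. The limit in Theorem 9 maximizes this coefficient, and is the same as the limit obtained from labels which are pure noise.

### 5.3 The Threshold is Sharp

At and below the threshold in Theorem 9, the target affects the limit.

**Theorem 10.** *In the regression model, suppose that $\tau_m\to\tau<\infty$. Then the largest distance from a minimizer of $J_m$ on $\mathcal X$ to the set of minimizers on $\mathcal X$ of*
$$\mathcal J(P)=\tfrac12|f_0|_P^2-\tau\Phi(P)$$
*tends to zero in probability. Moreover, for every $x_0\in X$ and every neighbourhood of $S_{w(x_0)}$, there is $f_0\in\mathcal H$ for which all minimizers of $\mathcal J$ lie in that neighbourhood. In particular, for $d\ge1$ there is no limit common to all targets.*

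**Proof.** By (8), $\mathcal J$ is convex and lower semicontinuous on $\mathcal X$. By Proposition 8 and convexity, every subsequence has a further subsequence along which $J_m-b_m\to\mathcal J$ almost surely, locally uniformly on $\mathcal U$. Let $P$ be a limit point of minimizers $\hat P_m$ along this subsequence. For positive definite $P'\in\mathcal X$ and $0<\theta<1$, we have
$$J_m((1-\theta)\hat P_m+\theta P')\le J_m(P').$$
Letting $m\to\infty$ and then $\theta\to0$ gives $\mathcal J(P)\le\mathcal J(P')$. By convexity, the infimum over such $P'$ is the infimum over $\mathcal X$. This proves the first claim.

For the second, let $g$ be a smooth function of unit norm supported in a small cube in $\operatorname{int}X$ near $x_0$. Put $d\mu=\partial^{\mathbf 1}g\,dx$, so that $g_\mu=g$ and $\mu(X)=0$. As the cube shrinks to $x_0$, we have $\|V_jg\|\to0$, and hence $D(\mu)\to w(x_0)w(x_0)^T$ by Lemma 4. For a small cube, $D(\mu)$ therefore has an eigenvalue gap, and its matrix $S$ in (4) is close to $S_{w(x_0)}$ and belongs to $\mathcal U$.

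Let $f_0=t\int k_S(\cdot,y)\,d\mu(y)\in\mathcal H$. Then $|f_0|_S^2=t^2k_S[\mu]$. Using $t\mu$ in (8) gives
$$|f_0|_P^2\ge|f_0|_S^2+t^2\langle D(\mu),S-P\rangle .$$
Since $\Phi$ is bounded on $\mathcal X$, (4) forces every minimizer of $\mathcal J$ toward $S$ as $t\to\infty$. ∎

### 5.4 In Classification, the Limit is Determined on the Decision Boundary

In classification, the dominant cost is the transition between $-1$ and $1$ across a layer of width $(Cm)^{-1/(2n)}$ around $\Gamma$. Define the measure
$$d\omega_\Gamma=|\nu_1\cdots\nu_n|^{1/n}\,\rho^{1-1/(2n)}\,d\Gamma\qquad\text{on }\Gamma\cap X .$$

**Proposition 11.** *In the classification model, there is $c_*>0$, depending only on $n$ and $\eta$, such that for every $Q\in\mathcal U$,*
$$\frac{J_m(Q)-b_m}{(Cm)^{1-1/(2n)}}\ \longrightarrow\ c_*\int\sigma_Q^{-1/(2n)}\,d\omega_\Gamma\qquad\text{in probability.}$$

The proof is given in Appendix C.

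**Theorem 12.** *In the classification model, conclusions (a)–(c) of Theorem 7 hold, where $u$ is the unique element of $\mathcal W$ proportional to*
$$\int(u^Tw)^{-1-1/n}\,w\;d\omega_\Gamma .$$
*The limiting matrix does not depend on $\eta$, $C$, $\delta$, or the values of $\rho$ away from $\Gamma$.*

**Proof.** Proposition 11 gives (9) with $p=-1/n$, $\omega=\omega_\Gamma$ and $s_m=c_*(Cm)^{1-1/(2n)}/n$. ∎

For example, if $n=1$ and the classes are separated by a single threshold $x_0$, then $u=w(x_0)$.

## 6. Conclusion

We have determined the large-sample limit of Tessellated Kernel Learning for additive noise in regression and for label noise in classification. The optimal matrix need not have rank one on a given data set. With a fixed penalty, however, it has rank one and defines a universal kernel with probability tending to one. FW then needs a number of iterations which is logarithmic in the relative accuracy and independent of the sample size. In classification, the limit adapts to the decision boundary. In regression, it retains information about the target only if the penalty decreases at least as fast as $m^{-1/3}(\log m)^{-2(n-1)/3}$.

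These results are asymptotic, with $n$, $d$ and $\delta$ fixed, and do not cover a penalty chosen by cross-validation. We have not bounded the sample size at which the limits become accurate, which may be large when $n$ is large.

## Appendix A. Effective Dimension and Noise Estimates

Throughout the appendices, $Q\in\mathcal U$ is fixed and $(\cdot,\cdot)_Q$ is the bilinear form of $|\cdot|_Q$. For $0<\lambda\le1$, equip $\mathcal H$ with the inner product
$$\langle f,h\rangle_\lambda=\int_Xfh\,\rho+\lambda(f,h)_Q .$$
Let $K_\lambda$ be its reproducing kernel, and let $\mathcal N=\int_XK_\lambda(x,x)\rho(x)\,dx$ be the effective dimension.

**Lemma 13.** *As $\lambda\to0$,*
$$\mathcal N\sim\frac{\Phi(Q)\,\phi(\lambda^{-1/2})}{2\pi^{n-1}(n-1)!},\qquad \sup_{x\in X}K_\lambda(x,x)\lesssim\mathcal N .$$

**Proof.** For a compact operator $B$, let $\mathsf n(t,B)$ count its singular values exceeding $1/t$. Call $B$ negligible if $\mathsf n(t,B)=o(\phi(t))$. Ky Fan's inequality reads
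$$\mathsf n(t,B+B')\le\mathsf n\big(t/(1-\theta),B\big)+\mathsf n(t/\theta,B'),\qquad 0<\theta<1.$$
Hence adding a negligible operator does not change the limit of $\mathsf n(t,B)/\phi(t)$. We also use the elementary lattice counts, over positive integers,
$$\#\Big\{k:\prod\nolimits_j(k_j-\tfrac12)<t\Big\}\sim\frac{\phi(t)}{(n-1)!},\qquad \#\{k:k_1^2k_2\cdots k_n<t\}=o(\phi(t)).$$
By the second, an $n$-fold tensor product is negligible if every factor has singular values $O(k^{-1})$ and one factor has singular values $O(k^{-2})$.

Define $U:L_2(X)\to L_2(\Omega)$ by $Uh=g_{h\,dx}$. This is a tensor product of integration operators, so each $V_jU$ is negligible. We claim that, for continuous $\sigma>0$ on $\Omega$, the operator $B_\sigma=\sqrt\sigma\,U\sqrt\rho$ satisfies
$$\mathsf n(t,B_\sigma)\sim\frac{\phi(t)}{\pi^n(n-1)!}\int_X\sqrt{\sigma\rho}. \tag{12}$$

Partition $[0,1]$ into equal intervals, add the interval $[1,1+\delta]$, and form the product partition of $\Omega$. First replace $\sigma$ and $\rho$ by functions constant on each cell. A block of $U$ between different cells has a tensor factor of rank at most one, and is negligible. The diagonal block on a cube of volume $v$ has singular values $v\prod_j(\pi(k_j-\frac12))^{-1}$. Summing the first lattice count over the cubes gives (12) in this case. Singular values are monotone in $\sigma$ and $\rho$, so approximation from above and below proves (12) in general.

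Let $\mathsf K$ be the operator on $L_2(X)$ with quadratic form $h\mapsto k_Q[\sqrt\rho\,h\,dx]$. By (7), for each small $\theta>0$ there is a negligible operator $R$ with
$$\|B_{\sigma_Q-\theta}h\|^2-\|Rh\|^2\le\langle\mathsf Kh,h\rangle\le\|B_{\sigma_Q+\theta}h\|^2+\|Rh\|^2 .$$
On a subspace of codimension $o(\phi(t))$ we have $\|Rh\|\le\theta\|h\|/t$. Applying the min–max principle and letting $\theta\to0$ shows that $\mathsf n(t,\mathsf K^{1/2})$ satisfies (12) with $\sigma=\sigma_Q$.

If $|\cdot|_Q$ were replaced by $\|\cdot\|_Q$, the effective dimension would be
$$\operatorname{trace}\mathsf K(\mathsf K+\lambda)^{-1}=\int_0^\infty\mathsf n\big(r\lambda^{-1/2},\mathsf K^{1/2}\big)\frac{2r\,dr}{(1+r^2)^2}.$$
This replacement changes $\mathcal N$ by at most one. Indeed, the two inner products agree on a hyperplane, and $\mathcal N$ is the sum of the numbers $\int f^2\rho\le1$ over an orthonormal basis. Dominated convergence and $\int_0^\infty2r^2(1+r^2)^{-2}dr=\pi/2$ now give the first assertion.

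For the second, note that $\|f\|_\lambda^2\gtrsim\|f\|^2+\lambda\|f\|_{\mathcal H}^2$. The uniformly bounded functions $\prod_j\cos(\pi k_jx_j)$, $k_j\ge0$, form an orthogonal basis of both $L_2(X)$ and $\mathcal H$. Therefore
$$K_\lambda(x,x)\lesssim\sum\nolimits_k\Big(1+\lambda\prod\nolimits_j(1+\pi^2k_j^2)\Big)^{-1}\lesssim\phi(\lambda^{-1/2}).\qquad∎$$

**Lemma 14.** *Suppose that $m^{-2+c}\le\lambda\le m^{-c}$ for some $c>0$. Let $\zeta_i$ be i.i.d., independent of the $x_i$, with mean zero and $|\zeta_i|\le2$. Their law may depend on $m$. Put $e=\frac1m\sum_i\zeta_iK_\lambda(\cdot,x_i)$. Then*
$$\mathbb E\|e\|_\lambda^2=\frac{\mathcal N\,\mathbb E\zeta_1^2}{m},\qquad \operatorname{Var}\|e\|_\lambda^2\lesssim\frac{\mathcal N}{m^2},$$
*and $\Pr(\|e\|_\infty>m^{-c/9})$ decays faster than every power of $m$.*

**Proof.** By Lemma 13, $\mathcal N\lesssim m^{1-c/3}$, $|K_\lambda|\lesssim\mathcal N$, and $\int K_\lambda(x,\cdot)^2\rho\le K_\lambda(x,x)\lesssim\mathcal N$. Expand
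$$\|e\|_\lambda^2=m^{-2}\sum\nolimits_{i,j}\zeta_i\zeta_jK_\lambda(x_i,x_j).$$
The diagonal part has the stated mean and variance $O(\mathcal N^2/m^3)$. The rest has mean zero and variance $O(\mathcal N/m^2)$.

For fixed $x$ and $s\le1$, Bernstein's inequality gives $\Pr(|e(x)|>s)\le2\exp(-c'ms^2/\mathcal N)$. Also, $\|e\|_{C^{1/2}}\lesssim\sqrt{\mathcal N/\lambda}\lesssim m^2$. A union bound over a grid of mesh $m^{-6}$, with $s=m^{-c/9}/2$, completes the proof. ∎

We combine this lemma with symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), in the following form. Suppose the loss $\ell(f)$ on sample $i$ is a $\chi_i$-Lipschitz function of $f(x_i)$. Let $e$ be formed from $\zeta_i=\pm\chi_i$, with independent random signs. Then, for $f_1\in\mathcal B\subset\mathcal H$,
$$\mathbb E\sup_{f\in\mathcal B}\big|(\mathbb P_m-\mathbb P)(\ell(f)-\ell(f_1))\big|\le4\,\mathbb E\sup_{f\in\mathcal B}|\langle e,f-f_1\rangle_\lambda|. \tag{13}$$

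## Appendix B. Proof of Proposition 8

Put $\lambda=1/(HCm)$, $\beta=1/\log m$ and $r^2=\lambda+\mathcal N/m$. Lemma 14 applies because $|a|<1$, and $r^2\asymp\lambda(1+\tau_m)$ by Lemma 13.

*Step 1: the loss.* Let $\psi(\xi)=\operatorname{sign}(\xi)$ for $|\xi|>\epsilon$, and $\psi(\xi)=0$ otherwise. We have $(|\xi|-\epsilon)_+=\frac12|\xi-\epsilon|+\frac12|\xi+\epsilon|-\epsilon$. Hence, almost surely,
$$l(y,f_0(x)+t)-l(y,f_0(x))=-t\psi(\xi)+R(\xi,t),\qquad R(\xi,t)=\sum_{s=\xi\pm\epsilon}(t\operatorname{sign}s-|s|)_+,$$
where the sum always has two terms.

Let $R_\beta$ retain only the terms with $|s|\le\beta$, and let $\chi(\xi)$ be their number. Then $R_\beta$ is convex and $\chi$-Lipschitz in $t$, and $\mathbb E\chi^2=O(\beta)$. Moreover, $R_\beta\le R$, with equality when $|t|\le\beta$. Uniformly in $t$,
$$\mathbb ER_\beta(\xi,t)=(H+o(1))\operatorname{Hub}(t),\qquad \operatorname{Hub}(t)=\int_0^\beta(|t|-s)_+\,ds=\max_{|s|\le\beta}\big(st-\tfrac12s^2\big).$$

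*Step 2: a candidate minimizer.* Let $e$ be formed from $\zeta_i=\psi(\xi_i)$. Define $e_0$ by $\langle e_0,h\rangle_\lambda=\lambda(f_0,h)_Q$ for all $h$, and put $\hat h=e/H-e_0$. Writing the predictor in (3) as $f_0+h$ gives
$$\lambda\big(J_m(Q)-b_m-\tfrac12|f_0|_Q^2\big)=\min_{h\in\mathcal H}\mathcal G(h),\qquad \mathcal G(h)=\frac{\mathbb P_mR(\xi,h(x))}{H}+\frac\lambda2|h|_Q^2-\langle\hat h,h\rangle_\lambda .$$

Since $\|e_0\|_\lambda^2\le\lambda|f_0|_Q^2$, the function $e_0$ is bounded in $\mathcal H$ and tends to zero in $L_2$. It therefore tends to zero weakly in $\mathcal H$, and $\|e_0\|_\lambda^2=\lambda(f_0,e_0)_Q=o(\lambda)$. Also, $\|e_0\|_\infty^2\lesssim\lambda\mathcal N=o(\beta^2)$. Lemma 14 now gives
$$\|\hat h\|_\lambda^2=\frac{q\mathcal N}{H^2m}+o_P(r^2). \tag{14}$$
For a large constant $L$, with probability tending to one,
$$\|\hat h\|_\infty\le\beta/2,\qquad\|\hat h\|_\lambda^2\le Lr^2/4 .$$

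*Step 3: uniform approximation.* Define
$$\mathcal E(h)=\int\operatorname{Hub}(h)\rho+\frac\lambda2|h|_Q^2,\qquad \mathcal B=\{h:\mathcal E(h)\le Lr^2\}.$$
The variational formula for $\operatorname{Hub}$ gives
$$\langle h',h\rangle_\lambda\le\mathcal E(h)+\tfrac12\|h'\|_\lambda^2\qquad\text{whenever }\|h'\|_\infty\le\beta, \tag{15}$$
with equality at $h=h'$.

Let $e'$ be formed from $\zeta_i=\pm\chi(\xi_i)$. When $\|e'\|_\infty\le\beta^{3/2}$, we may use $h'=\pm e'/\sqrt\beta$ in (15) to get
$$\sup_{h\in\mathcal B}|\langle e',h\rangle_\lambda|\le\sqrt\beta\,Lr^2+\frac{\|e'\|_\lambda^2}{2\sqrt\beta}.$$
The right side has expectation $O(\sqrt\beta\,r^2)$. On the complementary event, the supremum is at most $2\sup_{\mathcal B}\|h\|_\infty$. This is bounded by a power of $m$, because $\|h\|_\infty\lesssim|h|_Q+\int|h|$. By Lemma 14, that event contributes $o(r^2)$ to the expectation.

Let $\mathcal G_\beta\le\mathcal G$ be the convex functional obtained by replacing $R$ with $R_\beta$. Applying (13) with $f_1=0$, and then Step 1, gives
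$$\mathcal G_\beta(h)=\mathcal E(h)-\langle\hat h,h\rangle_\lambda+o_P(r^2)\qquad\text{uniformly on }\mathcal B .$$

*Step 4: the minimum.* If $\mathcal E(h)=Lr^2$, then (15) with $h'=2\hat h$ gives $\mathcal E(h)-\langle\hat h,h\rangle_\lambda\ge Lr^2/4$. Since $\mathcal G_\beta(0)=0$, convexity shows that $\mathcal G\ge\mathcal G_\beta>0$ outside $\mathcal B$, with probability tending to one.

On $\mathcal B$, (15) gives $\mathcal G\ge\mathcal G_\beta\ge-\frac12\|\hat h\|_\lambda^2-o_P(r^2)$. Conversely, $\hat h\in\mathcal B$ and
$$\mathcal G(\hat h)=\mathcal G_\beta(\hat h)=-\tfrac12\|\hat h\|_\lambda^2+o_P(r^2).$$
Divide by $\lambda$ and use (14). Since $qC\mathcal N/(2H)\sim\tau_m\Phi(Q)$ by Lemma 13, the proposition follows. ∎

## Appendix C. Proof of Proposition 11

In this appendix, $h=(Cm)^{-1/(2n)}\to0$ is the width of the layer, and $\Psi=\int\sigma_Q^{-1/(2n)}d\omega_\Gamma$. The conditional excess loss of a predictor $f$ is $W(f_0f)$, where
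$$W(t)=(1-\eta)(1-t)_++\eta(1+t)_+-2\eta .$$
The function $W$ is convex and Lipschitz, and $W(t)\asymp|t-1|$. The quantity $h^{2n-1}(J_m(Q)-b_m)$ is the minimum of the empirical version of
$$\mathcal E_h(f)=\frac{h^{2n-1}}2|f|_Q^2+\frac1h\int_XW(f_0f)\,\rho .$$
We show that $\inf\mathcal E_h\to c_*\Psi$, and then bound the sampling error.

Near $\Gamma$ we write $x=\bar x+hs\,\nu(\bar x)$ with $\bar x\in\Gamma$. For bounded $s$ and small $h$,
$$f_0=\operatorname{sign}s,\qquad\partial_js=\nu_j(\bar x)/h,\qquad dx=h(1+O(h))\,d\Gamma\,ds .$$

*Step 1: the profile.* Define
$$c_*=\inf_{F\in H^n_{\rm loc}(\mathbb R)}\int_{\mathbb R}\Big(\tfrac12F^{(n)}(s)^2+W(F(s)\operatorname{sign}s)\Big)ds .$$
If $c_*$ were zero, a minimizing sequence would show that the $n$th distributional derivative of $\operatorname{sign}s$ vanishes. Hence $c_*>0$. By rescaling $s$, giving the two terms weights $A,B>0$ changes the infimum to $c_*A^{1/(2n)}B^{1-1/(2n)}$.

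The infimum may be restricted to smooth $F$ which equal $\operatorname{sign}s$ outside a compact set. Indeed, on a unit interval the $H^n$ norm is bounded by a multiple of the $L_1$ norm plus the $L_2$ norm of the $n$th derivative. For $F$ of finite energy, the $H^n$ norm of $F-\operatorname{sign}s$ on $\pm[L,L+1]$ thus tends to zero. We may cut off this difference there and then mollify.

*Step 2: the lower bound.* Take any sequence $f_h$ along which $\mathcal E_h(f_h)$ has a finite limit. Then $\int_X|f_h-f_0|=O(h)$. Choose finitely many nonzero smooth functions $\chi_k:\Gamma\to[0,1]$ with disjoint compact supports in $\operatorname{int}X\cap\{\varpi\ne0\}$. Let $A_k$ and $B_k$ be the minima of $\varpi^2/\sigma_Q$ and $\rho$ on the support of $\chi_k$. Put
$$v_k=\int\chi_k\,d\Gamma,\qquad F_{k,h}(s)=\frac1{v_k}\int\chi_k(\bar x)\,f_h(\bar x+hs\nu)\,d\Gamma .$$
These functions are bounded in $L_1$ on bounded intervals. Along a subsequence, they converge to distributions $F_k$.

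For $G_k\in C_c^\infty(\mathbb R)$, let
$$g_h=h^{-n}\sum\nolimits_k(\chi_k/\varpi)(\bar x)\,G_k(s),\qquad d\mu_h=\partial^{\mathbf 1}g_h\,dx .$$
Then $g_{\mu_h}=g_h$ and $\mu_h(X)=0$. On a layer of width $O(h)$ containing the support, $\partial^{\mathbf 1}g_h=h^{-2n}\big(\sum_k\chi_kG_k^{(n)}+O(h)\big)$. Hence
$$h^{2n-1}\int f_h\,d\mu_h\to\sum\nolimits_kv_k\langle F_k,G_k^{(n)}\rangle .$$
Every $|\nu_j|$ is bounded below on the supports of the $\chi_k$. Each coordinate line therefore meets the support of $g_h$ in length $O(h)$, and $\|V_jg_h\|=O(h^{1-n})$. By (7),
$$\limsup h^{2n-1}k_Q[\mu_h]\le\sum\nolimits_kv_k\|G_k\|^2/A_k .$$
Use $\mu_h$ in (8) and take the supremum over the $G_k$. This shows that $F_k^{(n)}\in L_2(\mathbb R)$ and
$$\liminf h^{2n-1}|f_h|_Q^2\ge\sum\nolimits_kv_kA_k\|F_k^{(n)}\|^2 .$$

For fixed $L$, Jensen's inequality bounds the second term of $\mathcal E_h(f_h)$ below by
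$$(1-o(1))\sum\nolimits_kv_kB_k\int_{-L}^LW(F_{k,h}\operatorname{sign}s)\,ds .$$
These integrals are lower semicontinuous under the convergence $F_{k,h}\to F_k$. To see this, mollify on each side of $s=0$ and apply Jensen's inequality and Fatou's lemma. Letting $L\to\infty$ and using Step 1 gives
$$\lim\mathcal E_h(f_h)\ge c_*\sum\nolimits_kv_kA_k^{1/(2n)}B_k^{1-1/(2n)} .$$
The supremum of the right side over all choices of the $\chi_k$ is $c_*\Psi$.

*Step 3: the upper bound.* Let $F$ be smooth and equal to $\operatorname{sign}s$ outside a compact set, and let $t$ be a smooth positive function on $\Gamma$. Define a smooth function on $\mathbb R^n$ by $f_h=F(s/t(\bar x))$ near $\Gamma$ and $f_h=f_0$ elsewhere.

First take a smooth cutoff $0\le\chi\le1$ supported in $\operatorname{int}X$, and put
$$g_h=(-1)^nh^{n-1/2}\,\partial^{\mathbf 1}(\chi f_h)/\sigma_Q,\qquad d\mu_h=\partial^{\mathbf 1}g_h\,dx .$$
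Then $g_{\mu_h}=g_h$, and
$$\int\sigma_Qg_h^2\to\|F^{(n)}\|^2\int\frac{\chi^2\varpi^2t^{1-2n}}{\sigma_Q}\,d\Gamma .$$
All derivatives of $\chi f_h$ of order less than $n$ have norm $o(h^{1/2-n})$. Integration by parts therefore shows that $g_h\to0$ weakly. It also shows that $V_j(\varphi g_h)$ and $V_j^*(\varphi g_h)$ tend to zero in norm for every smooth $\varphi$. Hence $Tg_h\to0$ and $T^*(Qwg_h)\to0$ in norm. By (5), (6) and coercivity, uniformly in $\mu$,
$$h^{n-1/2}\int\chi f_h\,d\mu=\int\sigma_Qg_hg_\mu=\int u_{\mu_h}^TQu_\mu+o(1)\|g_\mu\|\le\big(k_Q[\mu_h]^{1/2}+o(1)\big)\,k_Q[\mu]^{1/2}.$$
It follows that $h^{2n-1}\|\chi f_h\|_Q^2\le\int\sigma_Qg_h^2+o(1)$.

Next take a cutoff $0\le\tilde\chi\le1$ equal to one on $X$ and supported near $X$. By (5) and coercivity,
$$\limsup h^{2n-1}\|(\tilde\chi-\chi)f_h\|_Q^2\lesssim\limsup h^{2n-1}\|\partial^{\mathbf 1}((\tilde\chi-\chi)f_h)\|^2\lesssim\int(\tilde\chi-\chi)^2\,d\Gamma,$$
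with constants independent of the cutoffs. The last integral can be made arbitrarily small, because $\Gamma\cap\partial X$ has measure zero. Adding the loss term, which converges by dominated convergence, we obtain
$$\limsup\mathcal E_h(f_h)\le\int_{\Gamma\cap X}\Big(\frac{\varpi^2t^{1-2n}}{2\sigma_Q}\|F^{(n)}\|^2+\rho\,t\int_{\mathbb R}W(F\operatorname{sign}s)\,ds\Big)d\Gamma .$$
Let $t$ approximate $\big((\varpi^2+\theta)/(\sigma_Q\rho)\big)^{1/(2n)}$ uniformly on $\Gamma\cap X$, let $\theta\to0$, and optimize $F$. Together with Step 2, this proves that $\inf\mathcal E_h\to c_*\Psi$.

*Step 4: the sampling error.* Let $\mathcal B=\{f:\mathcal E_h(f)\le c_*\Psi+1\}$, and fix a sequence $f_h\in\mathcal B$ from Step 3. The excess loss of $f_h$ is bounded and supported in a layer of volume $O(h)$. Its sample mean therefore has variance $O(h/m)=o(h^2)$.

For $f\in\mathcal B$, we have $\int|f-f_h|\lesssim h$ and $|f-f_h|_Q\lesssim h^{1/2-n}$. Take $\lambda=h^{2n+1}$, which satisfies the hypothesis of Lemma 14 because $-1<a<\frac13$. For $e$ formed from random signs,
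$$|\langle e,f-f_h\rangle_\lambda|\lesssim h\|e\|_\infty+\sqrt\lambda\,\|e\|_\lambda\,h^{1/2-n}=h\big(\|e\|_\infty+\|e\|_\lambda\big).$$
The right side has expectation $o(h)$. By (13), the empirical functional differs from $\mathcal E_h$ by $o_P(1)$, uniformly on $\mathcal B$.

Its infimum on $\mathcal B$ is thus $c_*\Psi+o_P(1)$, while its values on the boundary of $\mathcal B$ are $c_*\Psi+1+o_P(1)$. By convexity, its global minimum is $c_*\Psi+o_P(1)$. ∎
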